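# A Second Bid per Cluster Beats $T^{2/3}$: Optimal Regret Exponents for Deterministic Ex-Post Truthful Demand Response

Claude

*Autonomous unpublished manuscript*

## Abstract

In the demand response model of Jain, Narayanaswamy, and Narahari (2014), the consumers of a cluster share one private cost, and a distribution company learns their acceptance rates under a time varying quadratic cost. The known mechanism takes one bid per cluster and has regret of order $T^{2/3}$. We determine how far this improves when $k$ consumers of each cluster bid separately. We consider deterministic, individually rational mechanisms that name the price with each offer and make truthful bidding dominant for each individual bidder on every realization of acceptances. Fix two or more clusters, a nontrivial cost range, and a shortage bound large enough for some offers to be worthwhile. Up to logarithmic factors, the optimal worst-case welfare regret is then
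$$T^{\,2^k/(2^{k+1}-1)}.$$
The exponents are $2/3,\ 4/7,\ 8/15,\dots$, so each additional bidder is worth one additional batch in a batched bandit problem. The upper bound holds for arbitrary bounded shortage sequences.

## Introduction

A company that pays consumers to reduce demand must learn how reliably they respond. It would like to stop testing a cluster once that cluster looks inferior. Truthfulness interferes with this. The winner's price depends on what would have happened at a higher bid, and at that bid the inferior cluster might have needed much more testing. In advertising auctions, this obstacle underlies the $\Omega(T^{2/3})$ lower bounds for deterministic truthful multiarmed bandit (MAB) mechanisms (Babaioff, Sharma, and Slivkins 2009; Devanur and Kakade 2009).

The mechanism MAB-MDR of Jain, Narayanaswamy, and Narahari (2014) attains the same rate for demand response. Its authors observe that any member of a cluster can supply the bid, since all members have the same cost. A second truthful member would only repeat the same number. We show that this repetition changes the optimal regret exponent.

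Suppose there are $n\ge2$ clusters and $T\ge n^4$ slots. Let $k$ be the smallest number of bidders in a cluster, and let
$$\beta=\beta_k=\frac{2^k}{2^{k+1}-1}.$$
Our contributions are as follows.

- We construct a deterministic, individually rational mechanism, MAB-POLL. Truthful bidding is dominant for each bidder, in every slot and on every realization, whatever the others bid (Theorem 1).
- We show that its regret is $\tilde O(n^{3-4\beta}T^{\beta})$ for every bounded shortage sequence, with $k$, the largest cluster size and the numerical ranges held fixed (Theorem 2). Two bidders per cluster give $T^{4/7}$.
- We prove a lower bound of $\Omega(n^{\beta/2}T^\beta/k^2)$ for all deterministic, individually rational, ex-post truthful mechanisms that name prices with their offers (Theorem 3). It assumes a nontrivial cost range and shortages that can make offers worthwhile.

The bounds match in $T$ for every $k$, and also in $n$ for $k=1$. Throughout, bidders deviate individually. We do not address collusion.

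## Modeling Offers and Bids

Cluster $i$ has $n_i\le n_+$ consumers. They share a cost per unit reduction (CPR) $c_i\in[c_{\min},c_{\max}]$, with $c_{\min}\ge0$, and an unknown acceptance rate $\lambda_i\in[0,1]$. The shortages $e^1,\dots,e^T\in[-E,E]$ are fixed in advance, and $e^t$ is revealed at the start of slot $t$. The company knows $T$, $E>0$, the cost range and the cluster sizes.

Before the first slot, $k_i$ designated consumers of cluster $i$ each submit a bid in $[c_{\min},c_{\max}]$, where $1\le k_i\le n_i$. We call them *bidders*, write $b$ for the bid profile, and set $k=\min_i k_i$. MAB-MDR uses $k_i=1$.

In each slot the company makes an offer to one whole cluster or to none. We write $a_i^t=1$ if cluster $i$ receives the offer and $a_i^t=0$ otherwise. The offer names a price $p_v^t$ for each consumer $v$ of that cluster, payable on acceptance. There are no other payments.

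A *realization* is a table $X=(X_v^t)$ of bits, where $X_v^t=1$ means that $v$ would accept in slot $t$. The company sees only the entries of the cluster receiving the offer. A deterministic mechanism chooses the offer and its prices from the bids, the shortages so far, and the entries observed earlier.

## A Parallel with Batched Bandits

A batched bandit algorithm may revise its sampling plan only between batches. With $M$ batches, the optimal regret exponent is $1/(2-2^{1-M})$ (Perchet et al. 2016; Gao et al. 2019). This equals $\beta_k$ when $M=k+1$. Our model puts no limit on revisions, but the need to compute prices has the same effect.

| Batched bandits | Truthful demand response |
|---|---|
| $k+1$ batches | $k$ bidders per cluster |
| First batch | Exploration that ignores the bids |
| Plan for batch $r+1$ | Decision based on the $r$-th largest bids |
| Plans use earlier batches only | Prices use observed responses only |

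*Table 1: The correspondence behind the exponents.*

Informally, we let a cluster stop the testing of a rival at stage $r$ only if it beats that rival at its $r$-th largest bid. If one member raises his bid, the new $(r+1)$-th largest bid is at most the old $r$-th largest. One deviation therefore delays the stop by at most one stage, and the company can price the deviation without the missing data. The lower bound reverses this reasoning by raising the $k$ bids one at a time.

## Utility Model

A bidder $v$ of cluster $i$ with CPR $c$ has utility
$$U_v(b;c,X)=\sum_{t=1}^T X_v^t\,a_i^t(b)\,\big(p_v^t(b)-c\big).$$

**Definition 1 (Ex-post dominant strategy incentive compatibility, DSIC).** For every shortage sequence, realization $X$, bidder $v$, CPR $c$ and bids $b_{-v}$ of all other bidders, the bid $b_v=c$ maximizes $U_v$.

**Definition 2 (Individual rationality, IR).** Every price offered to a bidder is at least his bid. Under truthful bidding, every price offered to any consumer is at least his CPR.

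Definition 1 is the notion of Babaioff, Sharma, and Slivkins (2009). It includes profiles in which members of one cluster disagree.

Jain, Narayanaswamy, and Narahari state DSIC without the factors $X_v^t$, and prove it separately for each slot. The slot-by-slot property implies both versions, and MAB-POLL has it too. Our lower bound uses Definition 1.

## Related Work on MAB Mechanisms

Babaioff, Sharma, and Slivkins (2009) and Devanur and Kakade (2009) identified the difficulty of computing payments from partial observations. They have one bidder per arm, and our lower bound builds on their insight. Babaioff, Kleinberg, and Slivkins (2010) reach $\tilde O(\sqrt T)$ regret by resampling bids. This gives truthfulness only in expectation over the mechanism's coins, and it uses large rebates. Abhishek, Jain, and Gujar (2020) follow that route with contexts.

For contextual procurement, Chen, Feng, and Zhao (2026) obtain $\tilde O(T^{2/3})$ regret with exact truthfulness and $\tilde O(\sqrt T)$ with approximate truthfulness. They ask for prices that can safely use adaptively collected evidence. Jain and Gujar (2020) study subset selection in demand response. None of these works uses several bids for one arm.

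Aggarwal et al. (2024) study several buyers who share one advertisement, with the different goal of learning a revenue-maximizing mechanism. Comparing the reports of equally informed agents is classical in Nash implementation (Maskin 1999). Punishing disagreement does not suffice here, because it can reward a bidder for repeating another's lie.

Our construction borrows several tools:

- designated sampling slots, from Babaioff, Kleinberg, and Slivkins (2010);
- layers of data, from Auer (2002);
- exploration frequencies inversely proportional to the tolerated loss, from Abe and Long (1999);
- derandomization by an exponential potential, from Raghavan (1988).

Making a bid's direct effect outweigh its effect through learning is also the strategy of Hu and Simchi-Levi (2026), for a randomized rule in adversarial bandits.

## Social Welfare Regret

Relative to making no offer, an offer to cluster $i$ increases the welfare of Jain, Narayanaswamy, and Narahari by
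$$w_i^t=n_i\lambda_i\,(2e^t-c_i-n_i\lambda_i).$$
We treat making no offer as option $0$, with $w_0^t=0$. For regret, bids are truthful and the entries of $X$ are independent, with mean $\lambda_i$ in cluster $i$. If $I_t$ is the chosen option, the worst-case regret is
$$R=\sup_{e,c,\lambda}\ \mathbb E\sum_{t=1}^T\Big(\max_{0\le i\le n}w_i^t-w_{I_t}^t\Big).$$
Put $K=2E+c_{\max}$ and $\Lambda=n_+(3K+2n_+)$. Since $|w_i^t|\le\Lambda/2$, one slot contributes at most $\Lambda$. Ties between options always go to the smallest index.

## MAB-POLL: A Mechanism with Bid-Dependent Exploration

The mechanism has three parts. It labels the slots, defines a reference rule that takes one cost per cluster, and converts the submitted bids into ranges of inputs for that rule.

We round each shortage to the nearest multiple of $E/T$. This changes the regret by at most $2\Lambda$ and does not affect incentives, so we assume that shortages lie on this grid.

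**Parameters.** Set
$$L=6\ln(kT),\qquad C=360kL,\qquad H=\sqrt C\,n^3(T/n^4)^\beta,\qquad \phi=H/T,\qquad A=Cn^2/H.$$
Here $H$ is the target order of regret. The target accuracies are $\alpha_r=A(\phi/A)^{2^{k-1-r}}$ for $0\le r\le k-1$. Since $\phi/A=(T/n^4)^{2\beta-1}\ge1$ and $2^k(2\beta-1)=\beta$, we have
$$\alpha_r\ge\alpha_{k-1}=\phi,\qquad \alpha_r^2=A\alpha_{r-1}\ \ (r\ge1),\qquad \alpha_0^2=\frac{C^{3/2}n}{H}\ge\frac{4Ln}{H},\qquad H\ge n\sqrt{CT}.\tag{1}$$

**Labels.** The first $\tau=n\lceil H/n\rceil$ slots (all slots, if $\tau\ge T$) have *level* $0$. The clusters own them in rotation. Each later slot receives one of the following labels.

- A label $(r,j,u)$ specifies a level $1\le r\le k-1$, an *owner* $j\in\{1,\dots,n\}$, and a *bonus* $u=2^a\cdot6k\alpha_{r-1}$ for an integer $0\le a\le\lceil\log_2T\rceil$. Its frequency is $f=\phi/(nu)$.
- One further label has level $k$, no owner and bonus $0$. It has the remaining frequency.

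The total frequency of a level $1\le r<k$ satisfies
$$\bar f_r\le\frac{\phi}{3k\alpha_{r-1}}\le\frac1{3k},\tag{2}$$
so the remaining frequency is positive.

A *rectangle* $Q$ is an interval of times after $\tau$ together with an interval of grid shortages. It contains slot $t$ if it contains $(t,e^t)$. Let $N_Q$ count its slots so far, and let $N_{Q,\ell}$ count those with label $\ell$. Each slot receives the label that minimizes the updated value of
$$\Phi=\sum_{Q,\ell}\Big[\exp(N_{Q,\ell}-2f_\ell N_Q)+\exp(f_\ell N_Q/2-N_{Q,\ell})\Big].$$
Labels thus depend only on the shortages.

A *block* is a nonempty set consisting of all slots in a rectangle with a given label $(r,j,u)$. The level-0 slots of each cluster also form a block. For a block $G$, let $Y_G$ be the average of its owner's entries of $X$ over $G$, and let $\operatorname{rad}(G)=\sqrt{L/|G|}$.

**The reference rule.** Fix a hypothetical cost vector $x\in[c_{\min},c_{\max}]^n$. We define the rule using the whole table $X$. Lemma 3 will show that the mechanism needs only observed entries.

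For $t>\tau$ and $0\le r<k$, the rule keeps estimates $\underline\lambda_{j,r}^t$ and $\overline\lambda_{j,r}^t$, with scores
$$S_{j,r}^t=\frac{n_j\underline\lambda_{j,r}^t\,(2e^t-x_j+K)-n_j\overline\lambda_{j,r}^t\,(n_j\overline\lambda_{j,r}^t+K)}{\Lambda},\qquad S_{0,r}^t=0.$$
For estimates in $[0,1]$, the score is nondecreasing in $\underline\lambda$ and nonincreasing in $\overline\lambda$. It changes by at most $\eta$ if each estimate changes by at most $\eta$. It equals $w_j^t/\Lambda$ when $x_j=c_j$ and both estimates equal $\lambda_j$.

In a slot $t$ of level $r\ge1$ with bonus $u$, the reference rule chooses
$$F^t(x)=\arg\max_{0\le i\le n}\big(S_{i,r-1}^t+u\cdot\mathbf 1[i\text{ owns }t]\big).$$
If $j$ owns the slot, its *margin* is $\sigma^t=S_{j,r-1}^t+u-\max_{i\ne j}S_{i,r-1}^t$, where the maximum includes option $0$. For a block of positive level, put $\sigma_G=\min_{s\in G}\sigma^s$.

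The level-0 estimates are $Y_G\mp\operatorname{rad}(G)$, clipped to $[0,1]$, where $G$ is the cluster's level-0 block. For $1\le r<k$, set
$$\begin{aligned}
\underline\lambda_{j,r}^t&=\max\Big\{\underline\lambda_{j,r-1}^t,\ \max_G\min\Big(Y_G-\operatorname{rad}(G),\ \underline\lambda_{j,r-1}^t+\frac{\sigma_G}{4k}\Big)\Big\},\\
\overline\lambda_{j,r}^t&=\min\Big\{\overline\lambda_{j,r-1}^t,\ \min_G\max\Big(Y_G+\operatorname{rad}(G),\ \overline\lambda_{j,r-1}^t-\frac{\sigma_G}{4k}\Big)\Big\}.
\end{aligned}\tag{3}$$
Here $G$ ranges over the blocks of level $r$ and owner $j$ that lie before $t$. If there are none, the previous level's estimates are kept.

A block can therefore move an estimate by only a fraction of the margin with which it was won. By induction on $r$, all estimates lie in $[0,1]$, and $\underline\lambda_{j,r}^t$ is nondecreasing in both $r$ and $t$.

**From bids to offers.** Let $b_i^{\min}$ be the smallest bid in cluster $i$ and $b_i^{(r)}$ the $r$-th largest. Define nested boxes $B_0\supseteq B_1\supseteq\dots\supseteq B_k$ by
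$$B_0(b)=[c_{\min},c_{\max}]^n,\qquad B_r(b)=\prod_{i=1}^n\big[b_i^{\min},\,b_i^{(r)}\big].$$

> **Algorithm 1: MAB-POLL**
>
> For each slot $t$, observe $e^t$ and determine the slot's level $r$, owner and bonus.
>
> 1. If $r=0$, make the offer to the owner.
> 2. Otherwise, if the slot has an owner $j$ and $F^t(x)=j$ for **some** $x\in B_r(b)$, make the offer to $j$.
> 3. Otherwise, if a cluster $i$ satisfies $F^t(x)=i$ for **every** $x\in B_r(b)$, make the offer to $i$. If there is no such cluster, make no offer.
> 4. Offer each bidder $v$ of the chosen cluster $i$ the price $\sup\{z\in[b_v,c_{\max}]:a_i^t(z,b_{-v})=1\}$.
> 5. Offer its other consumers $c_{\max}$ if $i$ owns the slot, and $b_i^{(1)}$ otherwise.

Under truthful bidding, $B_r(b)=\{(c_1,\dots,c_n)\}$ for $r\ge1$, so the mechanism follows the reference rule at the true costs.

## Analysis of MAB-POLL

Lemma 1 shows that labels are spread evenly. Lemmas 2 and 3 show that the reference rule is monotone and that the prices can be computed, which gives Theorem 1. Lemma 4 bounds the estimation errors and leads to Theorem 2.

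**Lemma 1.** *For every rectangle $Q$ and label $\ell$,*
$$f_\ell N_Q/2-L\le N_{Q,\ell}\le2f_\ell N_Q+L.$$

*Proof.* Since $T\ge n^4\ge16$, there are at most $kn(\log_2T+2)\le kT$ labels and at most $2T^4$ rectangles. Initially, then, $\Phi\le4kT^5\le\exp(L)$.

Suppose the next label were drawn at random with the given frequencies. The expected multiplier of each affected term would be at most $(1+1.72f_\ell)\exp(-2f_\ell)\le1$ or $(1-0.63f_\ell)\exp(f_\ell/2)\le1$. So the minimizing label does not increase $\Phi$, and every exponent in $\Phi$ stays at most $L$. □

**Lemma 2.** *Fix any realization, and obtain $x'$ from $x$ by raising coordinate $i$. If $F^t(x')=i$, then $F^t(x)=i$.*

*Proof.* Put $d_r^t=n_i\,\underline\lambda_{i,r}^t(x)\,(x_i'-x_i)/\Lambda$. This is nonnegative and nondecreasing in $r$ and $t$. Let $\eta_r^t$ be the largest absolute change, from $x$ to $x'$, of any level-$r$ estimate at time $t$. Changing first the cost and then the estimates gives
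$$|S_{i,r}^t(x')-S_{i,r}^t(x)+d_r^t|\le\eta_r^t,\qquad |S_{j,r}^t(x')-S_{j,r}^t(x)|\le\eta_r^t\quad(j\ne i).\tag{4}$$

We prove $\eta_r^t\le\frac r{2k}d_r^t$ for all $t$, by induction on $r$. Level-0 estimates do not depend on $x$. For $r\ge1$, consider a level-$r$ slot $s<t$. By (4) and the induction hypothesis, its margin changes by at most
$$d_{r-1}^s+2\eta_{r-1}^s\le2d_{r-1}^s\le2d_r^t.$$
Maxima and minima are nonexpansive, so (3) gives
$$\eta_r^t\le\eta_{r-1}^t+\frac{2d_r^t}{4k}\le\frac r{2k}d_r^t.$$

In particular $2\eta_r^t\le d_r^t$. By (4), no difference $S_{i,r}^t-S_{j,r}^t$ increases from $x$ to $x'$. The bonuses and the tie-breaking order are fixed, so the lemma follows. □

**Lemma 3.** *For every bid profile and realization, the offers and prices of Algorithm 1 are determined by information available at the start of the slot.*

*Proof.* Assume the algorithm has been followed before slot $t$. If $t$ has level $0$, the offer ignores the bids and all prices are $c_{\max}$. So let $t>\tau$.

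We claim that, for $q<k$ and $x\in B_q(b)$, the company knows all estimates at $x$ of levels at most $q$, up to time $t$. For $q=0$, the required responses were observed.

Let $q\ge1$. Since $x\in B_{q-1}(b)$, induction gives the estimates of level $q-1$. These determine the margins of all earlier level-$q$ slots. A block with $\sigma_G\le0$ has no effect in (3), whatever $Y_G$ is. If $\sigma_G>0$, then $F^s(x)$ is the owner for every $s\in G$. Because $x\in B_q(b)$, step 2 gave all those slots to the owner, so $Y_G$ was observed. This proves the claim.

If slot $t$ has level $r$, the company therefore knows $F^t$ throughout $B_{r-1}(b)$. This box contains $B_r(b)$, so the offer is determined.

Now let $b'$ result from raising one bid. Then
$$B_r(b')\subseteq B_{r-1}(b).$$
This is trivial for $r=1$. For $r\ge2$, the smallest bid cannot fall, and the new $r$-th largest bid is at most the old $(r-1)$-th largest. Hence the offer at every such $b'$ is determined, and so are the prices in step 4. □

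**Theorem 1.** *MAB-POLL is IR and DSIC. Truthful bidding maximizes a bidder's utility in each slot separately, for every realization and all bids of the others.*

*Proof.* IR is immediate from steps 4 and 5. For DSIC, we first show that $a_i^t$ is nonincreasing in each bid of cluster $i$. Level-0 offers ignore the bids. At level $r\ge1$, let $x_{-i}$ range over the other coordinates of $B_r(b)$, which do not depend on the bids of cluster $i$. Lemma 2 gives two cases.

- **Case 1: $i$ owns the slot.** It receives the offer exactly when $F^t(b_i^{\min},x_{-i})=i$ for some $x_{-i}$.
- **Case 2: $i$ does not own the slot.** It receives the offer exactly when $F^t(b_i^{(r)},x_{-i})=i$ for all $x_{-i}$.

By Lemma 2 again, lowering a bid of cluster $i$ preserves either condition.

Fix $b_{-v}$. If no bid of $v$ obtains the offer, his utility in the slot is zero. Otherwise, the bids that obtain it form an initial interval with supremum $\theta$, and all of them yield the price $\theta$. Bidding his CPR $c$ gives him $X_v^t\max(\theta-c,0)$, and no bid gives more. □

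For the regret analysis, fix $x$ at the true costs. Let $\mathcal E$ be the event that every block $G$ satisfies $|Y_G-\lambda_j|\le\operatorname{rad}(G)$, where $j$ is its owner. Blocks do not depend on $X$, and there are at most $\exp(L)$ of them. By Hoeffding's inequality each fails with probability at most $2\exp(-2L)$, so $\Pr(\mathcal E)\ge1-1/T$.

On $\mathcal E$, induction in (3) gives $\underline\lambda_{j,r}^t\le\lambda_j\le\overline\lambda_{j,r}^t$. Writing $\varepsilon_{j,r}^t=\max(\lambda_j-\underline\lambda_{j,r}^t,\ \overline\lambda_{j,r}^t-\lambda_j)$, we obtain
$$w_j^t/\Lambda-\varepsilon_{j,r}^t\le S_{j,r}^t\le w_j^t/\Lambda.\tag{5}$$

A slot $t>\tau$ has *rank* $\nu$ if it is the $\nu$-th slot after $\tau$ with its optimal option. Each welfare is affine in the shortage, so the shortages at which a given option is optimal form an interval. Consequently, the slots with a given optimal option and consecutive ranks are exactly the slots of a rectangle. Put $\psi(\nu)=\max\{1,\,T/(n\nu)\}$.

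**Lemma 4.** *On $\mathcal E$, if slot $t$ has optimal option $j\ge1$ and rank $\nu$, then $\varepsilon_{j,r}^t\le\alpha_r\psi(\nu)$ for all $0\le r<k$.*

*Proof.* We use induction on $r$. For $r=0$, the error is at most $2\sqrt{Ln/H}\le\alpha_0$.

Let $r\ge1$ and write $\psi=\psi(\nu)$. Errors are at most $1$, so assume $\alpha_r\psi<1$. Choose a level-$r$ bonus $u$ with
$$6k\alpha_{r-1}\psi\le u<12k\alpha_{r-1}\psi.$$
Using $\nu\ge T/(n\psi)$ and (1), the frequency $f$ of the label $(r,j,u)$ satisfies
$$f\nu\ge\frac{H}{12kn^2\alpha_{r-1}\psi^2}=\frac{30L}{(\alpha_r\psi)^2}.$$
In particular $\nu\ge2$. At least $\nu/3$ earlier slots therefore have optimal option $j$ and rank in $[\nu/2,\nu)$. By Lemma 1, those labeled $(r,j,u)$ form a block $G$ with
$$|G|\ge f\nu/6-L\ge4L/(\alpha_r\psi)^2.$$

For $s\in G$, the induction hypothesis gives $\varepsilon_{j,r-1}^s\le2\alpha_{r-1}\psi$. Since $j$ is optimal in slot $s$, (5) gives
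$$\sigma^s\ge u-2\alpha_{r-1}\psi\ge4k\alpha_{r-1}\psi.$$
Thus $\sigma_G/(4k)\ge\alpha_{r-1}\psi\ge\varepsilon_{j,r-1}^t$. Substituting in (3),
$$\underline\lambda_{j,r}^t\ge\min\big(Y_G-\operatorname{rad}(G),\ \lambda_j\big)\ge\lambda_j-2\operatorname{rad}(G).$$
Likewise $\overline\lambda_{j,r}^t\le\lambda_j+2\operatorname{rad}(G)$. Finally, $2\operatorname{rad}(G)\le\alpha_r\psi$. □

**Theorem 2.** *For $n\ge2$, $k\ge1$ and $T\ge n^4$, MAB-POLL has regret*
$$R=O\big(\Lambda\,(k\log(kT))^{3/2}\;n^{3-4\beta}\,T^{\beta}\big),$$
*with an absolute implied constant.*

*Proof.* Measure regret in units of $\Lambda$. Rounding and the failure of $\mathcal E$ contribute at most $3$. Level-0 slots contribute at most $\tau\le2H$.

On $\mathcal E$, consider a slot of level $r\ge1$, bonus $u$ and rank $\nu$. The chosen option's score is at least the optimal option's score minus $u$. By (5) and Lemma 4, the regret of the slot is at most
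$$\min(1,u)+\min\big(1,\alpha_{r-1}\psi(\nu)\big).$$
The second term can be omitted when option $0$ is optimal.

*The first term.* By Lemma 1, each label with an owner contributes at most $2fTu+L=2H/n+L$. This is at most $3H/n$ by (1). There are at most $nL$ labels per level, so the total is at most $3kLH$.

*The second term.* Group the slots by their optimal cluster $j$ and by ranks in $[2^a,2^{a+1})$. There are at most $nL$ nonempty groups, and each is the set of slots of a rectangle. Their sizes $N_{j,a}\le2^a$ satisfy
$$\sum_{j,a}N_{j,a}\,\psi(2^a)\le\sum_{j,a}\big(N_{j,a}+T/n\big)\le2LT.$$
Level $k$ therefore contributes at most $2LT\alpha_{k-1}=2LH$.

For $1\le r<k$, Lemma 1 shows that a group has at most $2\bar f_rN_{j,a}+nL^2$ slots of level $r$. By (2), this level contributes at most
$$2\bar f_r\alpha_{r-1}\cdot2LT+n^2L^3\le\frac{4LH}{3k}+n^2L^3.$$
By (1) and $T\ge n^4$, we have $H\ge\sqrt{kL}\,n^2T^{1/4}$. Since $L^{3/2}=O((kT)^{1/4})$, it follows that $n^2L^2=O(H)$.

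The total is $O(kLH)$, which is the stated bound. □

*Note.* When $k\ge2$, truthful bidders are offered $c_{\max}$ in most slots in which their cluster is chosen. The other consumers are offered only their CPR, except in slots their cluster owns.

If every cluster contains a non-bidder, $Y_G$ may be computed from non-bidders alone, and the proofs are unchanged. The mechanism then never reads a bidder's response, so truthful bidding remains dominant even if bidders may refuse offers.

## A Lower Bound

We now consider an arbitrary deterministic mechanism that is DSIC and IR. We assume neither exploration separation nor a cap on prices.

Number the clusters so that cluster 1 has exactly $k$ bidders. Fix the shortages and the bids of all other clusters. For $c\in(c_{\min},c_{\max})$ and $0\le r\le k$, let $b^r$ be the profile in which the first $r$ bidders of cluster 1 bid $c$ and the rest bid $c_{\min}$. The prices at each profile reveal the offers to cluster 1 at the next.

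**Lemma 5.** *For all but countably many $c$, the following holds for every realization, every slot $t$ and $1\le r\le k$:*
$$a_1^t(b^r)=1\iff a_1^t(b^{r-1})=1\ \text{ and }\ p_r^t(b^{r-1})>c.$$
*Here $p_r^t$ is the price offered to the $r$-th bidder of cluster 1.*

*Proof.* We use the standard characterization of truthfulness (Myerson 1981; Archer and Tardos 2001). If a seller with linear cost supplies $g(z)$ at bid $z$, then $g$ is nonincreasing, and his truthful utility satisfies $V(z)=V(c_{\max})+\int_z^{c_{\max}}g$.

Fix a realization, a slot $t$, a bidder $v$ of cluster 1 and all other bids. Write $a^s(z)$ and $p^s(z)$ for his offer and price at bid $z$. Modify the realization by setting $X_v^s=0$ for $s>t$ and setting $X_v^t$ to either $0$ or $1$. Neither modification changes any decision up to and including slot $t$.

The characterization for $X_v^t=1$ shows that
$$\sum_{s<t}X_v^s\,a^s(z)+a^t(z)\quad\text{is nonincreasing in }z.\tag{6}$$
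Subtracting the utility identities for the two modifications gives
$$a^t(z)\big(p^t(z)-z\big)=h+\int_z^{c_{\max}}a^t(y)\,dy.\tag{7}$$
Here $h$ is the value of the left side at $c_{\max}$, so $h\ge0$ by IR.

*Excluding ties.* Fix $r$ and the realization. Regard $a_1^t$ as a function of the first $r$ bids, with the remaining bids of cluster 1 at $c_{\min}$. Let $\Gamma_t$ be the set of $c\in(c_{\min},c_{\max})$ such that $a_1^1,\dots,a_1^t$ are constant near $(c,\dots,c)$. Thus $\Gamma_0$ is the whole open interval.

Each point of $\Gamma_{t-1}$ lies in an open interval $J$ with rational endpoints such that $a_1^1,\dots,a_1^{t-1}$ are constant on $J^r$. By (6), $a_1^t$ is nonincreasing in each coordinate on $J^r$. Its restriction to the diagonal is a monotone function with values in $\{0,1\}$. So every $c\in J$, with at most one exception, lies strictly between points $c^-,c^+\in J$ with equal diagonal values. By monotonicity $a_1^t$ is constant on $[c^-,c^+]^r$, and hence $c\in\Gamma_t$.

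It follows that $\Gamma_{t-1}\setminus\Gamma_t$ is countable. There are finitely many slots, realizations and values of $r$. So all but countably many $c$ belong to every set $\Gamma_T$. Fix such a $c$.

*The equivalence.* Apply (7) to the $r$-th bidder. His bids $z=c_{\min}$ and $z=c$ give the profiles $b^{r-1}$ and $b^r$.

- **Case 1: $a^t(c)=1$.** Then $a^t=1$ on $[c,c+\epsilon]$ for some $\epsilon>0$. The right side of (7) is positive for every $z\le c$, so $a^t=1$ on $[c_{\min},c+\epsilon]$. At $z=c_{\min}$, (7) gives $p^t(c_{\min})\ge c+\epsilon$.
- **Case 2: $a^t(c)=0$.** At $z=c$, (7) gives $h=0$ and $\int_c^{c_{\max}}a^t=0$. At $z=c_{\min}$, its right side is therefore at most $c-c_{\min}$. So either $a^t(c_{\min})=0$ or $p^t(c_{\min})\le c$. □

Put $D=\min(c_{\max},2E)-c_{\min}$. The condition $D>0$ says that the cost range is nontrivial and that some offer can increase welfare.

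**Theorem 3.** *Let $n\ge2$, $T\ge n^4$ and $D>0$. Set $m=\min(1/2,\,D/15)$ and $\gamma=mD/12$. Every deterministic mechanism in our model that satisfies Definitions 1 and 2 has regret*
$$R\ \ge\ \frac{\gamma}{5(2k+3)^2}\,(n-1)^{\beta/2}\,T^\beta.$$

*Proof.* Put
$$\delta=\frac1{2k+3},\qquad q=\Big(\frac{T\sqrt{n-1}}5\Big)^{\beta},\qquad\rho=\delta^2q.$$
Since $T\ge n^4$ and $\beta>1/2$, we have $q\ge n-1$. It suffices to derive a contradiction from $R\le\gamma\rho$.

*The instances.* Set $e^t=E$ in all slots. Clusters $2,\dots,n$, called rivals, have CPR $\bar c=c_{\min}+2D/3$ and bid it. Their rates are given by $n_j\lambda_j=m(1+y_j/2)$, with parameters $y_j\in[-1,1]$.

Write $g=2E-\bar c$, so that $g\ge D/3$ and $m\le g/5$. At $y_j=0$, a rival's welfare is
$$\bar w=m(g-m)\ge4mg/5\ge\gamma.$$
In general its welfare is $\bar w+\frac{my_j}2\big(g-2m-\frac{my_j}2\big)$. The difference from $\bar w$ has the sign of $y_j$ and magnitude at least $\gamma|y_j|$.

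Choose $c\in(c_{\min}+D/3,\ \bar c)$ satisfying Lemma 5. By the intermediate value theorem, there is $\mu\in(0,m]$ with $\mu(2E-c-\mu)=\bar w$. Set $n_1\lambda_1=\mu$. Since $2E-c\le2g$, we have $\mu\ge2m/5$. Cluster 1 thus has welfare $\bar w$ at CPR $c$, and welfare at least $\bar w+\gamma$ at CPR $c_{\min}$.

Run the mechanism at all profiles $b^0,\dots,b^k$ on the same realization. Let $Z_r$ count the slots not given to cluster 1 at $b^r$. By Lemma 5,
$$Z_0\le Z_1\le\dots\le Z_k,$$
and $Z_{r+1}$ is determined by the *record* of offers, prices and responses at $b^r$.

The profiles $b^0$ and $b^k$ are truthful when cluster 1 has CPR $c_{\min}$ and $c$, respectively. The regret bound therefore gives, for $0<y\le1$:

- **(a)** If all $y_j\le0$, then $\mathbb E Z_0\le\rho$.
- **(b)** If all $y_j\le-y$, then $\mathbb E Z_k\le\rho/y$.
- **(c)** If some $y_j=y$, then $\mathbb E(T-Z_k)\le\rho/y$.

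*Changing the instance.* Define
$$z_r=q^{\,2-2^{-r}},\qquad \xi=\frac\delta2\sqrt{\frac{n-1}{z_{k-1}}}\le\frac\delta2.$$
Then $z_{r+1}=q\sqrt{z_r}$ and $z_k=T\sqrt{n-1}/5$. Hence
$$\frac{\rho}{\xi\,T/2}=\frac{4\delta z_k}{T\sqrt{n-1}}<\delta.\tag{8}$$
Let $\mathbb P$ be the law under which every $y_j=-\xi$, and let $\mathbb P'$ have parameters $y_j'$.

The Kullback–Leibler divergence between Bernoulli means $\lambda$ and $\lambda'$ is at most $(\lambda-\lambda')^2/(\lambda'(1-\lambda'))$. Here $n_j\lambda_j'\ge m/2$ and $\lambda_j'\le3/4$. One offer to rival $j$ therefore contributes divergence at most $2m(y_j-y_j')^2\le(y_j-y_j')^2$.

Stop the run at $b^r$ just before its number of offers to rivals would exceed $z_r$. Let $N_j$ count the offers to rival $j$ in the stopped run, so that $\sum_jN_j\le z_r$. Any event $W\subseteq\{Z_r\le z_r\}$ determined by the record at $b^r$ is also determined by the stopped record. The chain rule for divergence and Pinsker's inequality give
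$$\mathbb P(W)\le\mathbb P'(W)+\Big(\sum_{j\ge2}\mathbb E_{\mathbb P}[N_j]\,(y_j-y_j')^2\Big)^{1/2}.\tag{9}$$

*Four kinds of events.*

1. By (a) and Markov's inequality, $\mathbb P(Z_0>z_0)\le\delta$.

2. For $0\le r\le k-2$, let $W=\{Z_r\le z_r,\ Z_{r+1}>z_{r+1}\}$. Take every $y_j'=-\xi-\delta/\sqrt{z_r}$, which is at least $-1$. By (b),
$$\mathbb E'Z_{r+1}\le\mathbb E'Z_k\le\rho\sqrt{z_r}/\delta=\delta z_{r+1}.$$
So $\mathbb P'(W)\le\delta$, and (9) gives $\mathbb P(W)\le2\delta$.

3. By (b) and (8), $\mathbb P(Z_k\ge T/2)\le\delta$.

4. Let $W=\{Z_{k-1}\le z_{k-1},\ Z_k<T/2\}$. In the stopped run at $b^{k-1}$, some rival $j$ has $\mathbb E_{\mathbb P}N_j\le z_{k-1}/(n-1)$. Change only its parameter, to $y_j'=\xi$. By (c) and (8), $\mathbb P'(W)\le\delta$. The last term of (9) is at most $2\xi\sqrt{z_{k-1}/(n-1)}=\delta$. So $\mathbb P(W)\le2\delta$.

If no event of the first two kinds occurs, then $Z_{k-1}\le z_{k-1}$, and so the third or the fourth occurs. The events thus cover every realization. Their probabilities sum to at most $(2k+2)\delta<1$, a contradiction. □

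**Corollary 1.** *Fix $n\ge2$, the cluster sizes, the bidders, the cost range and $E$, with $D>0$. The optimal regret of deterministic mechanisms satisfying Definitions 1 and 2 lies between $\Omega(T^{\beta_k})$ and $O(T^{\beta_k}\log^{3/2}T)$. In particular, if every consumer bids, the size of the smallest cluster determines the optimal exponent.*

*Proof.* Combine Theorems 1, 2 and 3. □

Since $\beta_k=\frac12+\frac1{2^{k+2}-2}$, the factor $T^{\beta_k}$ is at most $2\sqrt T$ once $k\ge\log_2\log_2T$.

## Conclusion and Future Work

With one bid per cluster, the order $n^{1/3}T^{2/3}$ of MAB-MDR is optimal, up to logarithmic factors, among deterministic, individually rational, ex-post truthful mechanisms. The shared cost within a cluster permits lower regret. With $k$ bidders per cluster, the optimal exponent is $2^k/(2^{k+1}-1)$, and time varying shortages do not increase it.

For $k\ge2$, the dependence on $n$ remains open. Our lower bound does not cover truthfulness in expectation, DSIC stated only for the unweighted sum over slots, or payments settled after the horizon. Our regret guarantee needs the bids within a cluster to agree, and we have not studied the running time of the tests over boxes. Extending the result to nearly equal costs, and to small coalitions of bidders, would be natural next steps.
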